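# How Many Bandwidths Does Local GMM Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local GMM estimates $p$ unknown functions by smoothing $m$ conditional moments with one kernel and one bandwidth. This paper finds the cost of smoothing all moments alike. The criterion is worst case asymptotic mean squared error for a linear combination of the functions at an interior point. The moment restrictions are imposed at that point, and the curvature of the moments lies in a known symmetric convex set. With $r\le m$ optimally chosen nonrandom kernels and bandwidths and the best weighting matrix, the lowest efficiency over such sets is $\max\{r-p+1,0\}/(m-p+1)$, up to a factor that depends only on the number of conditioning variables. The formula is exact for separate curvature bounds on uncorrelated moments.

JEL Codes: C13, C14. Keywords: Local Generalized Method of Moments, Bandwidth Choice, Minimax Efficiency, Overidentification.

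Consider $n$ independent draws of $(Z,W)$, where $Z$ is a continuously distributed $d$ vector. A known $m$ vector of functions $g$ determines an unknown $p$ vector $q_0(z)$ through

$$E[g(q_0(z),W)\mid Z=z]=0. \tag{1}$$

Lewbel (2007) estimates $q_0(z)$ by applying Hansen's (1982) Generalized Method of Moments (GMM) to a kernel weighted average of $g$. Related estimators appear in Carroll, Ruppert, and Welsh (1998) and Gozalo and Linton (2000). Lewbel undersmooths, so that the usual inverse variance weighting is best, and notes that the bias at the mean square optimal rate would be complicated.

Ordinary GMM is efficient once its weighting matrix is right. This paper asks whether the same is true of local GMM once bias is counted, and if not, how many different kernels or bandwidths are required. Efficiency is measured as a fraction of the sample size, using worst case mean squared error under a bound on the curvature of the moments. As in Lewbel's theorem, equation (1) is imposed only at the point $z$. The answer is the same for every regular $g$. The efficiency that $r\le m$ optimally tuned kernels can guarantee across curvature bounds is

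$$e^*=\frac{\max\{r-p+1,\,0\}}{m-p+1}, \tag{2}$$

up to a factor depending only on $d$. A single kernel therefore guarantees efficiency of order $1/m$ when there is one unknown function, and guarantees nothing when there are two or more. A bounded loss requires one kernel for each unknown function, even if only one of the functions is of interest.

A simple example is a pair of regressions $W_j=q_{0j}(Z)+\varepsilon_j$, $j=1,2$, whose errors have unit variances and correlation $\varrho$. The model is exactly identified, so the local GMM estimate of $q_{01}(z)$ ignores $W_2$ whatever the weighting matrix. If $q_{02}$ is known to be nearly linear, however, it can be estimated accurately with a second and much wider bandwidth. This nearly reveals $\varepsilon_2$, and subtracting $\varrho\varepsilon_2$ from $W_1$ multiplies the error variance by $1-\varrho^2$. Using one bandwidth then wastes almost a fraction $\varrho^2$ of the sample.

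For a single regression, one well chosen kernel is minimax among linear estimators and nearly minimax among all estimators. See Sacks and Ylvisaker (1978), Fan (1993), and Armstrong and Kolesár (2020). Donoho (1994) gives the general theory of optimal linear estimation over convex classes, and Theorem 1 below is an application of his method to local GMM. Armstrong and Kolesár (2021) find the optimal weighting of a fixed vector of moments with bounded bias, which corresponds here to holding the kernels fixed. Fan and Zhang (1999) show that a common bandwidth can give a suboptimal rate when varying coefficients have different orders of smoothness. In the present paper all moments have the same order of smoothness. The new result is Theorem 2, which gives matching upper and lower bounds on the loss from any given number of kernels. Its proof uses dyadic decompositions of the kind found in real interpolation theory (Bergh and Löfström 1976). It also adapts the greedy deletion argument of de Hoog and Mattheij (2007) and Avron and Boutsidis (2013), in whose work on matrix subset selection the ratio in (2) also appears.

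To see where the loss comes from, first let $z$ be a mass point of $Z$, and let the target be $c^Tq_0(z)$ for a given $c\ne0$. To first order, the error of a GMM estimator is a linear combination of the $m$ moments, averaged over observations with $Z_i=z$. These observations are interchangeable, so they should all receive the same combination, and the best one is efficient (Chamberlain 1987). With continuous $Z$ they are no longer interchangeable. An observation close to $z$ should contribute the most precise combination of moments, while a distant one should contribute a combination with little curvature. A single kernel can change the size of the combination with distance, but not its direction.

To allow for this, set $b=n^{-1/(4+d)}$. A kernel will mean a bounded, even, compactly supported function on $\mathbb R^d$ that integrates to one. Negative values are permitted. Using the kernel $K_h(u)=h^{-d}K(u/h)$ is the same as using $K$ with bandwidth $hb$, so the choice of kernel includes the choice of bandwidth constant. Given nonrandom kernels $K^{(1)},\dots,K^{(r)}$, define

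$$S_n^{(j)}(q)=\frac1{nb^d}\sum_{i=1}^n g(q,W_i)K^{(j)}\left(\frac{Z_i-z}{b}\right),$$

stack these into an $mr$ vector $S_n(q)$, and let

$$\widehat q=\arg\min_{q\in\Theta}S_n(q)^T\Omega_nS_n(q), \tag{3}$$

where $\Omega_n$ converges in probability to a given positive definite matrix $\Omega$. Lewbel's estimator is the case $r=1$.

Assumption A1. The set $\Theta\subset\mathbb R^p$ is compact and convex. The function $g(q,w)$ is twice continuously differentiable in $q$, and it and these derivatives are bounded in norm by $G(w)$. A constant $f_0>0$ and a distribution $\nu$ of $W$ are given, with $E_\nu G(W)^\eta<\infty$ for some $\eta>2$. The function $S_0(q)=f_0E_\nu g(q,W)$ has a unique zero $\theta_0$, which is interior to $\Theta$. The matrix $R=\partial S_0(\theta_0)/\partial q^T$ has rank $p$, and $V=f_0E_\nu[g(\theta_0,W)g(\theta_0,W)^T]$ is positive definite.

Here $W$ consists of the variables other than $Z$, while $f_0$ and $\nu$ represent the density of $Z$ and the conditional distribution of $W$ at $z$. To bound curvature, let $\mathcal H\subset\mathbb R^m$ be a compact convex set that is symmetric about zero and has nonempty interior. The worst case is taken over all sequences of distributions $P_n$ of $(Z,W)$ that satisfy the next assumption.

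Assumption A2. Under $P_n$, $Z$ has a density $f_n$ near $z$. There are vectors $\theta_n\to\theta_0$ and matrices $D_n$ such that, for all $u$ in a fixed neighborhood of zero, the function $\mu_n(u)=f_n(z+u)E[g(\theta_n,W)\mid Z=z+u]$ satisfies

$$\mu_n(u)-D_nu\in|u|^2\mathcal H, \tag{4}$$

and $E[G(W)^\eta\mid Z=z+u]$ is bounded uniformly in $n$ and $u$. As $n\to\infty$ and $u\to0$, $f_n(z+u)\to f_0$, and for each $q$ the conditional means of $g$, $\partial g/\partial q^T$ and $gg^T$ given $Z=z+u$ tend to their means under $\nu$.

At $u=0$, condition (4) is equation (1) with $q_0(z)=\theta_n$. Given (1), it holds whenever half the second derivative of $\mu_n$ in every unit direction lies in $\mathcal H$ near zero. It is thus a quantitative form of Lewbel's smoothness condition. The risk of an estimator $\widehat\tau$ is defined as

$$\sup_{(P_n)}\ \lim_{T\to\infty}\ \limsup_{n\to\infty}\ E\min\left\{T,\ n^{4/(4+d)}(\widehat\tau-c^T\theta_n)^2\right\}.$$

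Let $\mathcal R_r$ be the infimum of the risk of $c^T\widehat q$ over all choices of $r$ kernels and of $\Omega$.

Write $|a|_V=(a^TVa)^{1/2}$ and $\|a\|=\max_{x\in\mathcal H}a^Tx$. Both are norms. Call a function $k:\mathbb R^d\to\mathbb R^m$ feasible if it is bounded, even and compactly supported, and $R^T\int k(u)du=c$. Its rank is the dimension of the span of its $m$ component functions. Define

$$\Sigma(k)=\int|k(u)|_V^2\,du,\qquad B(k)=\int\|k(u)\|\,|u|^2du.$$

Let $\bar R$ stack $r$ copies of $R$, and split $l=\Omega\bar R(\bar R^T\Omega\bar R)^{-1}c$ into $m$ vectors $l_1,\dots,l_r$. The equivalent kernel of $c^T\widehat q$ is $k=\sum_jl_jK^{(j)}$.

Finally, for $\delta\in\mathbb R^p$, let $x_\delta(u)$ be the point of $|u|^2\mathcal H$ nearest to $R\delta$ in the norm $(y^TV^{-1}y)^{1/2}$. Put

$$k_\delta(u)=V^{-1}[R\delta-x_\delta(u)],\qquad I(\delta)=\Sigma(k_\delta).$$

THEOREM 1: Let Assumption A1 hold, with risk taken over the sequences in Assumption A2.

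(a) The risk of $c^T\widehat q$ is $\Sigma(k)+B(k)^2$, where $k$ is its equivalent kernel. The equivalent kernels obtainable with $r$ kernels are exactly the feasible functions of rank at most $r$.

(b) Let $\delta$ maximize $c^T\delta$ subject to $I(\delta)\le4/d$. A multiple $k^*$ of $k_\delta$ minimizes $\Sigma+B^2$ over all feasible functions, and $\mathcal R_m=(c^T\delta)^2/(1+4/d)$.

(c) Every estimator, of any form, has risk at least $0.8\,\mathcal R_m$.

So $m$ kernels always suffice for near optimality, and $\mathcal R_m$ serves as the benchmark. Since mean squared error is of order $n^{-4/(4+d)}$, the efficiency of $r$ kernels is

$$e_r=(\mathcal R_m/\mathcal R_r)^{(4+d)/4}.$$

This is the fraction of the sample with which the benchmark matches the best $r$ kernel estimator.

Replacing $k$ by $h^{-d}k(\cdot/h)$ preserves feasibility and rank, and changes the risk to $h^{-d}\Sigma(k)+h^4B(k)^2$. The minimum over $h$ is a constant times $N(k)^{4/(4+d)}$, where

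$$N(k)=\Sigma(k)B(k)^{d/2}.$$

Hence $e_r=N_m/N_r$, where $N_r$ is the infimum of $N$ over feasible functions of rank at most $r$.

When $m=1$, $k^*$ is a multiple of a rescaled Epanechnikov kernel $K(u)\propto\max\{1-|u|^2,0\}$. Part (b) then gives the classical inequality

$$\int\phi^2du\left(\int|\phi|\,|u|^2du\right)^{d/2}\ge N_E\left|\int\phi\,du\right|^{(4+d)/2} \tag{5}$$

for bounded, even, compactly supported scalar $\phi$, where $N_E$ is the constant that gives equality for Epanechnikov kernels. It follows that the best version of Lewbel's estimator uses this kernel and the combination $a$ of moments that minimizes $|a|_V^2\|a\|^{d/2}$ subject to $R^Ta=c$.

Call $\mathcal H$ rectangular if there is an invertible matrix $A$ such that $AVA^T$ is diagonal and $A\mathcal H$ is a box $\prod_j[-M_j,M_j]$. This means that separate curvature bounds are placed on $m$ uncorrelated combinations of the moments. For any $\mathcal H$, let $\kappa$ be the ratio of the largest to the smallest value of $\|a\|/|a|_V$ over $a\neq0$.

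THEOREM 2: Fix any $g$, $\nu$ and $f_0$ satisfying Assumption A1, any $c\neq0$, and $1\le r\le m$. Let $e^*$ be given by (2).

(a) There is a constant $\gamma>0$, depending only on $d$, such that $e_r\ge\gamma e^*$ for every $\mathcal H$. If $r\ge p$, then also $e_r\ge\gamma\min\{1,(r-p+1)/\log(2\kappa)\}$. Both bounds are achieved by Epanechnikov kernels that differ only in bandwidth.

(b) If $\mathcal H$ is rectangular, then $e_r\ge e^*$.

(c) The infimum of $e_r$ over rectangular $\mathcal H$ equals $e^*$. Consequently $\gamma e^*\le\inf_{\mathcal H}e_r\le e^*$.

The constant $\gamma$ does not depend on $m$, $p$ or $r$, on the correlations among the moments, or on the shape of $\mathcal H$. The proof gives a small value for it, and the best value is not determined here. The second bound in (a) shows that, once $r\ge p$, large losses occur only when combinations of the moments differ enormously in curvature relative to noise.

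A feasible function has rank at most $r$ exactly when its values lie in an $r$ dimensional subspace. Theorem 2 is therefore also a result on moment selection, since $e_r$ is the efficiency of the best $r$ linear combinations of the moments when these may be smoothed in any way. In ordinary GMM, $p$ combinations carry all of the information. In local GMM, the best $p$ combinations can carry a fraction arbitrarily close to $1/(m-p+1)$.

The comparison lets each estimator be tuned with knowledge of $R$, $V$ and $\mathcal H$, so the losses are not due to estimating tuning constants. Bandwidths or weights that remain random in the limit are not covered by Theorem 2.

It also matters that (1) is imposed only at $z$. If $g(q,w)=Aq-w$ and (1) is maintained throughout a neighborhood of $z$, then $\mu_n(u)$ lies in the range of $R$. Replacing $k$ by $V^{-1}R(R^TV^{-1}R)^{-1}R^Tk$ then leaves the bias unchanged and does not raise the variance, so $p$ kernels suffice. The need for $p$ kernels remains. The proof of (c) uses the $R$ and $V$ of such a linear model, and when $m=p$ that model satisfies (1) at every point.

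PROOF OF THEOREM 1: We first describe how to construct sequences satisfying Assumption A2. Choose a bounded $m$ vector $\psi(W)$ with $E_\nu\psi=0$, close enough to $g(\theta_0,W)$ in $L_2(\nu)$ that $\Gamma=f_0E_\nu[g(\theta_0,W)\psi^T]$ is invertible. Let $Z$ have a fixed density equal to $f_0$ on a small ball around $z$.

Suppose that $\theta_n\to\theta_0$, and that measurable functions $\mu_n$ satisfy (4) and tend to zero uniformly. Put $\Gamma_n=f_0E_\nu[g(\theta_n,W)\psi^T]$. For $z+u$ in the ball, give $W$ the conditional distribution

$$[1+v_n(u)^T\psi(w)]\,\nu(dw),\qquad v_n(u)=\Gamma_n^{-1}[\mu_n(u)-S_0(\theta_n)], \tag{6}$$

and use $\nu$ outside the ball. Since $v_n\to0$ uniformly, these are probability distributions for large $n$. They produce exactly the prescribed $\mu_n$ and satisfy Assumption A2.

For part (a), take any sequence satisfying Assumption A2. Computing means and variances shows that $S_n^{(j)}(q)\to^pS_0(q)$ for each $q$, and that $\partial S_n^{(j)}(\theta_0)/\partial q^T\to^pR$. The first two derivatives of $S_n^{(j)}$ are bounded on $\Theta$ by a local average of $G(W_i)$, which is $O_p(1)$. So $S_n$ converges uniformly, $\widehat q\to^p\theta_0$, and the Jacobian of $S_n$ at any points tending to $\theta_0$ converges to $\bar R$.

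Evenness of the kernels removes the term $D_nu$ in (4) from the mean of $S_n(\theta_n)$. Since $nb^d=b^{-4}$, it follows that $S_n(\theta_n)=O_p(b^2)$. Expanding the first order conditions gives

$$b^{-2}c^T(\widehat q-\theta_n)=-b^{-2}l^TS_n(\theta_n)+o_p(1).$$

The variable $b^{-2}l^TS_n(\theta_n)$ has variance tending to $\Sigma(k)$, and after centering it is asymptotically normal by Lyapunov's theorem. Its mean is $b^{-2}\int k(u)^T\mu_n(bu)du$, which by (4) is at most $B(k)$ in absolute value. The risk is thus at most $\Sigma(k)+B(k)^2$. For equality, use (6) with $\theta_n=\theta_0$ and $\mu_n(bu)=b^2|u|^2x(u)$. Here $x(u)$ is a measurable maximizer of $k(u)^Tx$ over $\mathcal H$, taken to be zero where $k(u)=0$.

An equivalent kernel has rank at most $r$, and it is feasible because $\bar R^Tl=c$. Conversely, let $k$ be feasible with rank at most $r$. Since $\int k\ne0$, the span of its components has a basis of functions that integrate to one. Hence $k=\sum_{j\le r}l_jK^{(j)}$ for some kernels, with $\bar R^Tl=c$. Choose a matrix $A$ with $\bar R^TA=I_p$ and $Ac=l$. Let $\Omega=AA^T+Q$, where $Q$ is the orthogonal projector on the null space of $\bar R^T$. Then $\Omega$ is positive definite and $\Omega\bar R=A$, so the equivalent kernel is $k$.

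For part (b), note that $I(\delta)$ is the integral over $u$ of the squared distance from $R\delta$ to $|u|^2\mathcal H$. The integrand vanishes for large $|u|$, locally uniformly in $\delta$. So $I$ is convex and continuously differentiable, with gradient $2R^T\int k_\delta$. It is positive for $\delta\neq0$ and, by a change of variables, homogeneous of degree $2+d/2$.

At the maximizer, $I=4/d$ and $R^T\int k_\delta=\lambda c$ for some $\lambda>0$. Euler's identity gives

$$\lambda c^T\delta=(1+d/4)I=I+1.$$

Because $x_\delta(u)$ is a nearest point, $k_\delta(u)^Tx_\delta(u)=|u|^2\|k_\delta(u)\|$. Substituting $R\delta=Vk_\delta+x_\delta$ therefore gives $\lambda c^T\delta=I+B(k_\delta)$, so $B(k_\delta)=1$. The function $k^*=k_\delta/\lambda$ is feasible and has risk $(c^T\delta)^2/(1+I)$. For any other feasible $k$,

$$c^T\delta=\int k^T(Vk_\delta+x_\delta)\,du\le[\Sigma(k)I]^{1/2}+B(k)\le\left[\Sigma(k)+B(k)^2\right]^{1/2}(1+I)^{1/2},$$

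which proves (b).

For part (c), keep this $\delta$, and for $|t|\le1$ put $\theta_n=\theta_0+tb^2\delta$. When $t=0$ take $\mu_n=0$. Otherwise let $\mu_n(u)$ be $t$ times the point of $|u|^2\mathcal H$ nearest to $S_0(\theta_n)/t$, in the norm used to define $x_\delta$. Condition (4) holds because $\mathcal H$ is convex and symmetric.

We have $S_0(\theta_n)/t=b^2R\delta+o(b^2)$, and nearest point maps are Lipschitz. So in (6), uniformly in $u$,

$$v_n(bu)=-tb^2\Gamma^{-1}Vk_\delta(u)+o(b^2),$$

and $v_n(bu)=0$ outside a bounded set of $u$. Since $nb^{d+4}=1$, under $t=0$ the log likelihood ratio of $t$ to $0$ equals $t\xi_n-t^2I'/2+o_p(1)$, where $\xi_n\to^dN(0,I')$ and

$$I'=f_0\int E_\nu\left[\left(\psi(W)^T\Gamma^{-1}Vk_\delta(u)\right)^2\right]du.$$

The likelihood ratios for finitely many $t$ thus converge jointly to those of one observation from $N(t,1/I')$. They have bounded second moments, so the Bayes risk of any finitely supported prior under squared error loss also converges. Truncating the loss at a large $T$ is irrelevant, since an estimator can first be projected on the range of the target.

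For one observation from $N(t,1/I')$ with $|t|\le1$, the minimax risk is the supremum of these Bayes risks. By Donoho, Liu, and MacGibbon (1990), it is at least $0.8$ times the linear minimax risk $1/(1+I')$. Every estimator of $c^T\theta_n$ therefore has risk at least $0.8(c^T\delta)^2/(1+I')$. Letting $\psi\to g(\theta_0,\cdot)$ in $L_2(\nu)$ gives $\Gamma\to V$ and $I'\to I$, which proves (c). ∎

Theorem 2 rests on two lemmas. The first concentrates any feasible function on at most $m$ bandwidths, at a cost that does not grow with $m$. The second deletes bandwidths one at a time. Below, $C$ denotes constants that depend only on $d$.

LEMMA 1: For every feasible $k$ there are vectors $a_j\in\mathbb R^m$, $j\in\mathbb Z$, of which at most $\min\{m,C\log(2\kappa)\}$ are nonzero, such that

$$\sum_ja_j=\int k\,du,\qquad\sum_j2^{-jd}|a_j|_V^2\le C\Sigma(k),\qquad\sum_j4^j\|a_j\|\le CB(k).$$

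PROOF OF LEMMA 1: Multiplying each of the two norms by a constant leaves $\kappa$ unchanged, so assume $\Sigma(k)=B(k)=1$. We start with a decomposition that may have many terms. Take $j_1$ so large that $k$ vanishes for $|u|\ge2^{j_1+1}$. For $j_0<j\le j_1$, let $a_j^0$ be the integral of $k$ over $2^j\le|u|<2^{j+1}$, and let $a^0_{j_0}$ be its integral over $|u|<2^{j_0+1}$. Choose $j_0$ so negative that $4^{j_0}\|a^0_{j_0}\|\le1$. Sums below run from $j_0$ to $j_1$. By the Cauchy–Schwarz and triangle inequalities,

$$s_j=2^{-jd}|a_j^0|_V^2+4^j\|a_j^0\|\quad\text{satisfies}\quad\sum_js_j\le C.$$

Let $\rho=0.99$ and $t_j=\sum_i\rho^{|i-j|}s_i$. Then $t_j>0$, $t_j\ge s_j$, $\sum_jt_j\le C$, and $\rho\le t_{j+1}/t_j\le1/\rho$. Define norms

$$J_j(a)=\alpha_j|a|_V+4^j\|a\|,\qquad\alpha_j=2^{-jd/2}t_j^{1/2}.$$

These satisfy $J_j(a_j^0)\le2t_j$ and $1/C\le\alpha_{j+1}/\alpha_j\le3/4$.

Minimize $\sum_jJ_j(a_j)$ subject to $\sum_ja_j=\int k$, and choose a minimizer with the fewest nonzero terms. These terms are linearly independent. For if they satisfied a nontrivial relation $\sum_jy_ja_j=0$, then the vectors $(1+\epsilon y_j)a_j$ would also meet the constraint. The objective is affine in $\epsilon$ while all $1+\epsilon y_j\ge0$, so by minimality it is constant there, and moving $\epsilon$ to an endpoint would remove a term. Hence at most $m$ of the $a_j$ are nonzero.

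Next, if $a_j\neq0$ and $j_0<j<j_1$, moving $a_j$ to a neighboring index cannot lower the objective, so $J_j(a_j)\le J_{j\pm1}(a_j)$. These two inequalities give $\alpha_j|a_j|_V\le12\cdot4^j\|a_j\|$ and $4^j\|a_j\|\le C\alpha_j|a_j|_V$. Thus $\alpha_j/4^j$ is within a constant factor of $\|a_j\|/|a_j|_V$. It falls by a factor of more than four with each step in $j$, so at most $C\log(2\kappa)$ terms are nonzero.

It remains to show that this sparse decomposition is nowhere much larger than the original one. We claim that

$$J_\ell(a_\ell)\le Ct_\ell\quad\text{for every }\ell. \tag{7}$$

This implies $2^{-\ell d}|a_\ell|_V^2\le Ct_\ell$ and $4^\ell\|a_\ell\|\le Ct_\ell$, and summing over $\ell$ proves the lemma.

Put $\Delta_j=a_j-a_j^0$ and $\sigma_j=\sum_{i\le j}\Delta_i=-\sum_{i>j}\Delta_i$. Using the first expression to bound $|\sigma_j|_V$ and the second to bound $\|\sigma_j\|$ gives

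$$J_j(\sigma_j)\le\sum_i(3/4)^{|i-j|}J_i(\Delta_i). \tag{8}$$

Fix $\ell$, let $\chi_j=\rho^{2|j-\ell|}$, and consider the competing decomposition

$$a_j'=(1-\chi_j)a_j+\chi_ja_j^0-(\chi_{j+1}-\chi_j)\sigma_j.$$

Summation by parts shows that $\sum_ja_j'=\sum_ja_j$. Write $X=\sum_j\chi_jJ_j(a_j)$ and $X^0=\sum_j\chi_jJ_j(a_j^0)$. Minimality and the triangle inequality give

$$X\le X^0+\sum_j|\chi_{j+1}-\chi_j|\,J_j(\sigma_j).$$

Now $|\chi_{j+1}-\chi_j|\le(\rho^{-2}-1)\chi_j$ and $\chi_j\le\rho^{-2|i-j|}\chi_i$. By (8), the last sum is at most

$$(\rho^{-2}-1)\left[\sum_{h\in\mathbb Z}\left(\frac3{4\rho^2}\right)^{|h|}\right]\sum_i\chi_iJ_i(\Delta_i)\le\frac12(X+X^0),$$

because the first two factors are less than $0.021$ and $8$. So $X\le3X^0$. Finally $J_\ell(a_\ell)\le X$, and

$$X^0\le2\sum_j\rho^{2|j-\ell|}t_j\le2t_\ell\sum_j\rho^{|j-\ell|}\le Ct_\ell,$$

which proves (7). ∎

LEMMA 2: Let $p\le r\le\ell$. Let $v_1,\dots,v_\ell\in\mathbb R^p$ sum to $c\ne0$, and let $\Sigma_j,B_j>0$. On the set of $y$ with $\sum_jy_jv_j=c$, define

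$$F(y)=\Big(\sum_j\Sigma_jy_j^2\Big)\Big(\sum_jB_j|y_j|\Big)^{d/2}.$$

Then some $y$ in this set has at most $r$ nonzero entries and satisfies

$$F(y)\le C\,\frac{\ell-p+1}{r-p+1}\,\min F.$$

If $(1,\dots,1)$ minimizes $F$ and $B_j/\Sigma_j$ does not depend on $j$, one may take $C=1$.

PROOF OF LEMMA 2: The minimum is attained, since $F$ is continuous and coercive. Discard the indices at which a minimizer is zero, and absorb its other entries into $v_j$, $\Sigma_j$ and $B_j$, so that $(1,\dots,1)$ is a minimizer. Normalize $\sum_j\Sigma_j=\sum_jB_j=1$, so that $\min F=1$, and put $w_j=(4\Sigma_j+dB_j)/(4+d)$. The gradient of $F$ at the minimizer is proportional to $w$. Therefore

$$\sum_jw_jy_j=1\quad\text{whenever}\quad\sum_jy_jv_j=c. \tag{9}$$

In the coordinates $x_j=w_j^{1/2}y_j$, equation (9) says that $x=(w_j^{1/2})_j$ is the point of smallest Euclidean norm in the affine constraint set. It has positive entries and norm one.

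Suppose in general that $i>r$ indices remain, and that the minimum norm point $x$ of the constraint set on those indices has positive entries. Let $P$ be the orthogonal projector on the directions of that set. Its trace is at least $i-p$. If $P_{jj}>0$, the squared distance from $x$ to the part of the set on which coordinate $j$ vanishes is $x_j^2/P_{jj}$. If $P_{jj}=0$, that coordinate is constant on the set. Choose $j$ to minimize this distance, and let $x'$ be the corresponding nearest point. Then $|x'-x|^2\le|x|^2/(i-p)$. Since $x'-x$ is orthogonal to $x$,

$$|x'|^2\le\frac{i-p+1}{i-p}\,|x|^2.$$

No entry of $x'$ is negative, since otherwise the segment from $x$ to $x'$ would meet another coordinate hyperplane sooner. Also $x'$ has minimum norm among points of the set whose $j$th coordinate is zero. We may therefore discard its zero entries and repeat.

When at most $r$ indices remain, the product of the factors is at most $\Lambda=(\ell-p+1)/(r-p+1)$. The resulting $y$ is nonnegative and has $\sum_jw_jy_j^2\le\Lambda$. By (9) it has $\sum_jw_j|y_j|=1$. Since $\Sigma_j\le(1+d/4)w_j$ and $B_j\le(1+4/d)w_j$, we obtain $F(y)\le C\Lambda$. In the proportional case $\Sigma_j=B_j=w_j$, and so $F(y)\le\Lambda$. ∎

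PROOF OF THEOREM 2: Parts (a) and (b) are trivial when $r<p$, so for these parts let $r\ge p$.

For (a), apply Lemma 1 to $k^*$, and let $\ell$ be the number of nonzero $a_j$. With $K$ the Epanechnikov kernel, consider

$$k_y(u)=\sum_jy_ja_jK_{2^j}(u).$$

This function is feasible when $\sum_jy_jR^Ta_j=c$, which holds at $y=(1,\dots,1)$. Its rank is at most the number of nonzero $y_j$. We have

$$\int K_{2^i}K_{2^j}\,du\le C2^{-d\max\{i,j\}}=C\,2^{-id/2}\,2^{-jd/2}\,2^{-d|i-j|/2},$$

and the last factor is summable in $i-j$. Hence

$$\Sigma(k_y)\le C\sum_jy_j^2\,2^{-jd}|a_j|_V^2,\qquad B(k_y)\le C\sum_j|y_j|\,4^j\|a_j\|.$$

So $N(k_y)\le CF(y)$, where $F$ is formed from $v_j=R^Ta_j$, $\Sigma_j=2^{-jd}|a_j|_V^2$ and $B_j=4^j\|a_j\|$. Lemma 1 gives $F(1,\dots,1)\le CN_m$. Using $y=(1,\dots,1)$ if $\ell\le r$, and Lemma 2 otherwise, we find

$$N_r\le C\max\left\{1,\frac{\ell-p+1}{r-p+1}\right\}N_m.$$

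The two bounds on $\ell$ in Lemma 1 give the two claims in (a).

For the remaining parts, observe that $e_r$ is unchanged when $(R,V,\mathcal H)$ is replaced by $(AR,AVA^T,A\mathcal H)$ with $A$ invertible, since $k$ can be replaced by $(A^T)^{-1}k$. It is also unchanged when $(R,c)$ is replaced by $(RH,H^Tc)$ with $H$ invertible, or when $c$ is rescaled.

For (b) we may thus take $V$ diagonal and $\mathcal H=\prod_j[-M_j,M_j]$. The components of $k_\delta$ are then

$$V_{jj}^{-1}\,\mathrm{sign}[(R\delta)_j]\,\max\left\{|(R\delta)_j|-M_j|u|^2,\,0\right\}.$$

For the nonzero components of $k^*=k_\delta/\lambda$, put $\Sigma_j=V_{jj}\int(k_j^*)^2du$ and $B_j=M_j\int|k_j^*||u|^2du$. Integration in polar coordinates gives $B_j/\Sigma_j=\lambda d/4$ for each $j$. Let $v_j^T$ be the $j$th row of $R$ times $\int k_j^*$. The function with components $y_jk_j^*$ is feasible exactly when $\sum_jy_jv_j=c$, and its value of $N$ is exactly $F(y)$. By optimality of $k^*$, the vector $(1,\dots,1)$ minimizes $F$. If $k^*$ has at most $r$ nonzero components, then $e_r=1$. Otherwise the last statement of Lemma 2 gives $e_r\ge e^*$.

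For (c), the transformations above reduce any triple $(R,V,c)$ to the one in which $V=I_m$, $R$ consists of the first $p$ columns of $I_m$, and $c$ is the first unit vector. They also preserve rectangularity. It therefore suffices to find some triples and rectangular sets along which $\limsup e_r\le e^*$.

Fix $\epsilon>0$, and choose $R$ and $c$ so that $R^Ta=c$ reads

$$a_1=\dots=a_{p-1}=\epsilon,\qquad a_p+\dots+a_m=1, \tag{10}$$

where $a_j$ now denotes the $j$th entry of $a=\int k$. For $L>1$ put $h_j=L^{2j}$. Let $V$ be diagonal with $V_{jj}=h_j^d$, and let $\mathcal H$ be the box with $M_j=h_j^{-2}$. In terms of $\phi_j(u)=h_j^dk_j(h_ju)$,

$$a_j=\int\phi_j\,du,\qquad\Sigma(k)=\sum_j\int\phi_j^2\,du,\qquad B(k)=\sum_j\int|\phi_j|\,|u|^2du.$$

Let $\beta=(4+d)/(2+d)$. Applying (5) to each $\phi_j$, and then Hölder's inequality with exponents $(2+d)/2$ and $(2+d)/d$, gives

$$N(k)\ge N_E\Big(\sum_j|a_j|^\beta\Big)^{(2+d)/2}. \tag{11}$$

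Equality holds when each $\phi_j$ is $a_j$ times an Epanechnikov kernel, with bandwidths that make $\int\phi_j^2\big/\int|\phi_j||u|^2$ the same for all $j$. Taking $a_p=\dots=a_m$ shows that, for every $L$,

$$N_m\le N_E\left[(p-1)\epsilon^\beta+(m-p+1)^{1-\beta}\right]^{(2+d)/2}. \tag{12}$$

Now take any sequence $L\to\infty$ and feasible functions $k$ of rank at most $r$ for which $N(k)$ stays bounded. Rescale each $k$ so that $B(k)=1$. Then $\Sigma(k)=N(k)$ is bounded. So is each $\int|\phi_j|$, and along a subsequence $a$ converges to some $\bar a$ satisfying (10). Moreover,

$$\int_{|u|<1/L}|\phi_j|\,du+\int_{|u|\ge L}|\phi_j|\,du\le CL^{-d/2}\Sigma(k)^{1/2}+L^{-2}\to0.$$

Thus the integral of $|k_j|$ outside the shell $U_j=\{h_j/L\le|u|<Lh_j\}$ tends to zero. These shells are disjoint, so the $m\times m$ matrix with entries $\int_{U_i}k_j\,du$ converges to the diagonal matrix with diagonal $\bar a$. Each of these matrices has rank at most $r$, and so does the limit. Hence $\bar a$ has at most $r$ nonzero entries.

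If $r<p$, this contradicts (10). In that case $N_r\to\infty$ as $L\to\infty$, and $e_r\to0$ by (12).

If $r\ge p$, at most $r-p+1$ of the entries $\bar a_p,\dots,\bar a_m$ are nonzero. They sum to one, so $\sum_j|\bar a_j|^\beta\ge(r-p+1)^{1-\beta}$. Since $(\beta-1)(2+d)/2=1$, inequality (11) gives $\liminf_{L\to\infty}N_r\ge N_E/(r-p+1)$. The right side of (12) tends to $N_E/(m-p+1)$ as $\epsilon\to0$. Letting first $L\to\infty$ and then $\epsilon\to0$ shows that the infimum of $e_r$ over rectangular sets is at most $e^*$. Part (b) gives the reverse inequality. ∎
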